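# Construction of Dictionaries with an Approximately Prescribed Babel Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The Babel function $B(p)$ of a dictionary is usually bounded or minimized at one order $p$. We ask which curves $p\mapsto B(p)$ can occur for $n>m$ unit vectors in $\mathbb R^m$. Every such curve is nondecreasing, has nonincreasing $B(p)/p$, starts at a value at most 1, and satisfies one inequality, which for $n\ge 2m$ is Welch's energy bound. We prove two approximate converses. If $n\le 2^{m/4}$, every curve $b$ with these properties is realized at all orders within a factor $O(\log n/\log m)$, which is a constant for polynomial size. If $n=o(m^{5/4})$ and $b(1)=o(\min\{1,n/m-1\})$, it is realized at all orders within a factor $1+o(1)$. In the latter regime we obtain the asymptotically exact trade-off between mutual coherence and Babel function. When $m\ll n\ll m^{5/4}$, we also show that the best compromise between all orders misses some individual optimum by the factor $(1+o(1))m^{1/4}$.

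**Keywords:** Incoherent dictionaries, Babel function, mutual coherence, Welch bound, majorization.

## 1. Introduction

Guarantees for sparse recovery often require the atoms of a dictionary to be weakly correlated. In this paper an $m\times n$ dictionary is a matrix $D=[d_1,\dots,d_n]$ of unit vectors in $\mathbb R^m$. We do not require the atoms to span, since for $n\ge m$ an arbitrarily small perturbation achieves this. The Babel function (Tropp, 2004) is

$$B(p)=\max_i\ \max_{|\Lambda|=p,\ i\notin\Lambda}\ \sum_{j\in\Lambda}|\langle d_i,d_j\rangle|,\qquad 1\le p\le n-1 .$$

Different orders control different things. The value $B(1)$ is the mutual coherence. The condition $B(p-1)+B(p)<1$ guarantees recovery of $p$-sparse signals (Tropp, 2004). The last value bounds the spectral norm, through $\|D\|^2\le 1+B(n-1)$.

Li and Lin (2018) design dictionaries by minimizing $B(p)$ for one chosen $p$. In their experiments the mutual coherence also comes out small. This raises the question of how the orders constrain one another. In its full form the question is:

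*Given $m$ and $n$, which functions are Babel functions?*

Throughout, $\theta=n/m-1$, and $\mu_W=\sqrt{\theta/(n-1)}$ is the Welch bound.

### 1.1. Square-Root Growth: An Example

Fix the redundancy $n/m>1$ and let $m\to\infty$. What is the least $c$ for which some dictionary satisfies $B(p)\le c\sqrt p$ for every $p$?

Some atom always has squared inner products with the other atoms summing to at least $\theta$ (Welch, 1974). Suppose that all nonzero inner products have one modulus $t$, as in equiangular tight frames and unions of mutually unbiased bases. If that atom has $j$ of them, then $jt^2\ge\theta$ and $B(j)=jt\ge\sqrt{\theta j}$. Such dictionaries therefore need $c\ge\sqrt\theta$.

Theorems 1 and 3 show that the answer is

$$c=(2+o(1))\sqrt{\theta/\ln n},$$

because $\sum_{p<n}(\sqrt p-\sqrt{p-1})^2=\frac14\ln n+O(1)$. The construction spreads the energy of each row of the Gram matrix over about $\log n$ dyadic scales.

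### 1.2. Previous Work

The closest lower bound is $B(p)\ge p\mu_W$ for $p<\sqrt{n-1}$, with equality for equiangular tight frames (Schnass and Vandergheynst, 2008; Foucart and Rauhut, 2013, Chapter 5). The deterministic constructions of DeVore (2007), Fickus et al. (2012) and Bukh and Cox (2020) aim at small coherence. In our terms they address linear targets $b(p)=p\mu$, whereas our subject is arbitrary targets.

Datta and Oldroyd (2016) and Haas et al. (2017) construct families of tight frames with several angles. Cahill et al. (2013) prescribe the spectrum and the diagonal of a Gram matrix. We know of no earlier result that prescribes an arbitrary profile of its off-diagonal entries.

We borrow several tools:

- polynomial graphs, from DeVore (2007);
- Hadamard matrices placed on designs and nets, from Fickus et al. (2012) and Wocjan and Beth (2005);
- trees of Walsh packets, from Coifman and Wickerhauser (1992);
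- blow-up by an all-ones matrix, from Bukh and Cox (2020).

The main new step is to fit many scales into one dictionary with asymptotically no loss of dimension.

### 1.3. Contributions

1. We give a necessary condition for a function to be a Babel function. For $n\le 2^{m/4}$ it is sufficient up to a factor $O(\log n/\log m)$, with no restriction on the coherence.
2. The condition is sufficient up to a factor $1+o(1)$ when $n=o(m^{5/4})$ and $b(1)=o(\min\{1,\theta\})$.
3. Under the corresponding size and smallness assumptions, we find the asymptotic minimum of $B(p)$ under a cap on the coherence, and the asymptotic minimum of every symmetric norm of the rows. For $m\ll n\ll m^{5/4}$ we find the cost of treating all orders at once.

We impose no structure on $D$. In the model $D=\Psi\Phi$ of Li and Lin (2018), this is the case $\Phi=I$. Our lower bounds hold for every $\Phi$, but our constructions need not.

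## 2. Prescribing the Babel Function

Following Li and Lin (2018), let $\|x\|_{max_p}$ be the sum of the $p$ largest absolute entries of $x$. Vectors are padded with zeros when necessary, and $\|x\|$ is the Euclidean norm. The *rows* of a dictionary are the vectors $g_i=(\langle d_i,d_j\rangle)_{j\ne i}$. Thus $B(p)=\max_i\|g_i\|_{max_p}$.

Call $b:\{1,\dots,n-1\}\to(0,\infty)$ *admissible* if $b(1)\le1$, $b$ is nondecreasing, and $b(p)/p$ is nonincreasing. For $n>m$ every Babel function is admissible, because both monotonicity properties hold for each row and pass to maxima. Define

$$\mathcal A(b)=\{a\in\mathbb R^{n-1}:\|a\|_{max_p}\le b(p)\text{ for all }p\},\qquad E(b)=\max_{a\in\mathcal A(b)}\|a\|^2,$$

$$\kappa(b)=\max\{\langle a,z\rangle:\ a\in\mathcal A(b),\ \|z\|_\infty\le1,\ \|z\|^2\le1/\theta\}.$$

Set $b(0)=0$. If $b$ is concave, its increments weakly majorize every member of $\mathcal A(b)$, so $E(b)=\sum_p(b(p)-b(p-1))^2$.

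By Cauchy–Schwarz, $\kappa(b)\ge1$ implies $E(b)\ge\theta$. The converse holds when $b(1)\le\theta$: take a maximizer $a$ for $E(b)$ and $z=a/\sqrt{\theta E(b)}$. In particular, the two conditions coincide for $n\ge2m$.

**Theorem 1** *Every $m\times n$ dictionary with $n>m$ satisfies $\kappa(B)\ge1$. Moreover, some row has $\|g_i\|^2\ge\theta$.*

**Proof** Let $\Pi$ be the orthogonal projection onto $\ker D$. Its largest diagonal entry satisfies $\Pi_{ii}\ge(n-m)/n$. The vector $y=\Pi e_i/\Pi_{ii}$ has $y_i=1$, $\|y\|_\infty\le1$ and $\|y\|^2=1/\Pi_{ii}$. Let $z$ be $-y$ with the $i$-th entry deleted. Then $\|z\|^2\le1/\theta$, and $\langle d_i,Dy\rangle=0$ gives $\langle g_i,z\rangle=1$. ∎

This elementary bound combines those of Welch and Gershgorin. Our main results are its converses.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $2\le m<n$, and let $b$ be admissible with $\kappa(b)\ge1$. Then some $m\times n$ dictionary satisfies*

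$$B(p)\le C\,\frac{\log n}{\log m}\,b(p)\quad\text{for all }p.$$

*If $n\le2^{m/4}$, it can be chosen so that also $B(p)\ge b(p)/8$ for all $p$.*

**Theorem 3** *For every $\epsilon>0$ there is $\eta>0$ with the following property. Let $m<n\le\eta m^{5/4}$, and let $b$ be admissible with $b(1)\le\eta\min\{1,\theta\}$ and $E(b)\ge\theta$. Then some $m\times n$ dictionary satisfies*

$$(1-\epsilon)b(p)\le B(p)\le(1+\epsilon)b(p)\quad\text{for all }p.$$

### 2.1. The Role of the Assumptions

The factor in Theorem 2 cannot be an absolute constant. Alon (2009) proved that an $n\times n$ matrix with unit diagonal and off-diagonal entries of modulus at most $\mu\in[n^{-1/2},1/2]$ has rank $\Omega(\log n/(\mu^2\log(1/\mu)))$. For $b(p)=p\mu_W$, $n=m^K$, $K\ge2$ and large $m$, this forces a factor $\Omega(\sqrt K)$.

The exponent $5/4$ in Theorem 3 comes from our method, and we do not know the best one. It is at most 2, because the second Welch bound gives $B(1)^4\ge(2-o(1))/m^2$ when $n\gg m^2$.

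The smallness of $b(1)$ cannot be dropped. Take $n=5m/2$, $b(1)=1$, and $b(p)=1+1/\sqrt2$ for $p\ge2$, so that $E(b)=\theta$. Suppose $B(n-1)<2$. As in Lovász (1966), split the atoms by a maximum cut for the weights $|\langle d_i,d_j\rangle|$. Each atom keeps at most half of its weight on its own side. Both sides then have strictly diagonally dominant Gram matrices, so $n\le2m$, a contradiction. Hence $B(n-1)\ge2>1.17\,b(n-1)$.

### 2.2. Operations on Dictionaries

Write $x\prec y$ if $\|x\|_{max_p}\le\|y\|_{max_p}$ for all $p$. This relation is preserved under concatenation. A dictionary is *dominated by* $a$ if all its rows satisfy $g_i\prec a$. We write $1_r$ and $J_r$ for the all-ones vector and matrix. We often use that the $N'$ largest entries of a vector of length $N\ge N'$ carry at least a fraction $N'/N$ of its squared norm.

**Lemma 4**

1. *Let $a\in\mathbb R^n$ be nonnegative and nonincreasing. Let $\bar a\in\mathbb R^{\lfloor n/r\rfloor}$ list the means of its consecutive complete blocks of length $r$. Then $\bar a\otimes1_r\prec a$ and $r\|\bar a\|^2\ge\sum_{j>r}a_j^2$.*
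2. *If an $(n_0-\nu)\times n_0$ dictionary is dominated by $x$, and $rn_0\le n$, then some $(n-\nu)\times n$ dictionary is dominated by $r^{-1}x\otimes1_r$.*

**Proof** Averaging does not increase any $max_p$ norm. Every entry after the first block is at most the mean of the preceding block. This proves part 1.

For part 2, let $I+A$ be the Gram matrix. The matrix $I+A\otimes J_r/r$ has unit diagonal, and its eigenvalues are those of $I+A$ together with ones. Append an identity block to reach order $n$. The result is positive semidefinite, has nullity at least $\nu$, and has the required rows. ∎

The next operation raises a Babel function to prescribed values. For admissible $b$, put $\tau_p=b(p)/p$. Then $\tau_p1_p\in\mathcal A(b)$ and $\|\tau_p1_p\|_{max_p}=b(p)$.

**Lemma 5** *Let $P$ be a set of orders, and suppose $\tau_p\le\tau$ on $P$. For each $p\in P$, choose a set $S_p$ of $p$ atoms of a dictionary. Assume that each atom lies in at most $R$ of these sets, and that $R\tau^2\le1$. By adding $|P|$ dimensions and $|P|$ atoms, we can obtain a dictionary with the following rows.*

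1. *For each $p\in P$, one row is $\tau_p1_p$, up to zeros and ordering.*
2. *Every other row is $y+z$. Here $y$ consists of an old row with its entries shrunk, together with at most $R$ further nonzero entries of size at most $\tau$. The vector $z$ lies in $R\tau\mathcal A(b)$.*

**Proof** Add orthonormal atoms $e_p$, $p\in P$, in new dimensions. Replace $d_j$ by $\gamma_jd_j+\sum_{p:\,j\in S_p}\tau_pe_p$, where $\gamma_j\in[0,1]$ restores unit length. Two modified atoms have inner product

$$\gamma_j\gamma_{j'}\langle d_j,d_{j'}\rangle+\sum_{p:\,j,j'\in S_p}\tau_p^2 .$$

For fixed $j$, the last sum contributes at most $R$ vectors, each $\prec\tau\cdot\tau_p1_p$ for some $p$. ∎

## 3. Construction up to a Logarithmic Ratio

We first give each dyadic scale of the target its own polynomial code.

**Lemma 6** *Let $K\ge1$, $n\le(2m)^K$, and $a\in[0,1]^n$ with $\|a\|^2\ge n/(4m)$. Then some $m\times n$ dictionary is dominated by $C_0Ka$, where $C_0$ is an absolute constant.*

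**Proof** If $m<64$, then $\|a\|_1\ge n/256$, so $1_n\prec256a$. We may then take all atoms equal. Assume from now on that $m\ge64$.

*Scales.* Discard the entries with $a_j^2<1/(8m)$. For each remaining entry, let $\hat a_j$ be the largest number $2^{-\ell}$, with integer $\ell\ge0$, that does not exceed $64a_j$. Then $a_j\le\hat a_j\le64a_j$ and $\hat a_j\ge8/\sqrt m$.

Let $n_\ell$ count the entries with $\hat a_j=2^{-\ell}$, and consider only those $\ell$ with $n_\ell>0$. Put

$$Z=\sum_\ell n_\ell4^{-\ell}\ge\frac n{8m},\qquad k_\ell=\lfloor3n_\ell2^{-\ell}/Z\rfloor,\qquad w=\sum_\ell k_\ell2^{-\ell}.$$

Rounding loses at most $\sum_\ell 2^{-\ell}\le2$, so $1\le w\le3$.

Choose a power of two $Q\in(m/6,m/3]$ and set $q_\ell=Q2^{-\ell}$. Then $q_\ell>\sqrt m$ and $k_\ell\le3\cdot2^\ell<q_\ell$.

*Atoms.* Let $K'=\lceil3K\rceil$, so that $q_\ell^{K'}\ge n$. For each $\ell$, choose distinct polynomials $f_{\ell,1},\dots,f_{\ell,n}$ over $\mathbb F_{q_\ell}$ of degree less than $K'$. Take them from $\lceil n/q_\ell\rceil$ cosets of the constants. Choose also a set $X_\ell$ of $k_\ell$ field elements. With $e_{(\cdot)}$ denoting standard basis vectors, define

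$$d_i=w^{-1/2}\sum_\ell2^{-\ell/2}\sum_{x\in X_\ell}e_{(\ell,\,x,\,f_{\ell,i}(x))}.$$

These are unit vectors in dimension $\sum_\ell k_\ell q_\ell=Qw\le m$.

*Rows.* Two distinct polynomials agree at fewer than $K'$ points. Hence the contribution of scale $\ell$ to a row has entries at most $K'2^{-\ell}$.

At each point, a chosen polynomial agrees with at most $n/q_\ell$ of the others. The same contribution therefore has $\ell_1$ norm at most

$$2^{-\ell}k_\ell n/q_\ell=k_\ell n/Q\le144\,n_\ell2^{-\ell}.$$

By the triangle inequality,

$$\|g_i\|_{max_p}\le144K\sum_\ell2^{-\ell}\min\{p,n_\ell\}=144K\sum_{t=1}^p\ \sum_{\ell:\,n_\ell\ge t}2^{-\ell}.$$

The inner sum is at most twice its largest term, and that term is at most the $t$-th largest entry of $\hat a$. Thus $g_i\prec288K\hat a$, and $\hat a\prec64a$ completes the proof. ∎

**Proof of Theorem 2** Put $K=\log n/\log m$ and $\nu=n-m$. Take $a,z$ attaining $\kappa(b)$. We may assume that both are nonnegative and nonincreasing, and we pad them to length $n$.

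Fix an integer $0\le L\le m/4$, and set $m'=m-L$ and $n'=n-L$. We first construct an $m'\times n'$ dictionary dominated by $7C_0Ka$.

Suppose $\nu\ge m/2$. Then $\|a\|^2\ge\theta\ge n/(3m)$. The first $n'$ entries of $a$ have squared norm at least $n'/(3m)\ge n'/(4m')$. Since $n'\le(2m')^K$, Lemma 6 applies.

Suppose $\nu<m/2$. Put $r=\lfloor n'/(2\nu)\rfloor\ge1$, so that $r\ge3n/(16\nu)$. Let $s=r\bar a$, with $\bar a$ as in Lemma 4. Splitting off the first block gives

$$1\le\langle a,z\rangle\le s_1+\sqrt{m/\nu}\,\Big(\sum_{j>r}a_j^2\Big)^{1/2}\le\Big(1+\sqrt{\tfrac m{\nu r}}\Big)\|s\|\le4\|s\|.$$

The vector $s$ has between $2\nu$ and $6\nu$ entries. Its first $2\nu$ entries thus form a vector $s'$ with $\|s'\|\ge1/7$. Lemma 6, with $K=1$, gives a $\nu\times2\nu$ dictionary dominated by $C_0s'/\|s'\|\prec7C_0s$. Lemma 4 turns it into an $m'\times n'$ dictionary dominated by $7C_0a$.

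Taking $L=0$ proves the first assertion.

For the second, let $P=\{1,2,4,\dots\}\cap[1,n/4]$ and $L=|P|\le\log_2n\le m/4$. The assumption $m<n\le2^{m/4}$ makes $P$ nonempty. Since $\sum_{p\in P}p\le n/2\le n'$, we can choose disjoint sets $S_p$. Lemma 5, with $R=1$ and $\tau=b(1)$, gives an $m\times n$ dictionary with $B\le(7C_0K+2)b$.

For every order $p$ there is $p'\in P$ with $p/8\le p'\le p$. Hence $B(p)\ge B(p')\ge b(p')\ge b(p)/8$. ∎

## 4. Orthonormal Systems with Prescribed Inner Products

The preceding construction adds the scales and loses a constant factor. For Theorem 3, each inner product must come from a single scale, and almost no dimension may be wasted. This section achieves both for unions of orthonormal systems.

From now on $0<\delta\le1/10$, and constants in $O(\cdot)$ are absolute. The parameter $\eta$ is always small enough in terms of $\delta$. We use the following fact:

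**(H)** For each $\delta>0$ and all large $t$, the interval $[t,(1+\delta)t]$ contains a prime and the order of a real Hadamard matrix.

It follows from the prime number theorem for arithmetic progressions, since Paley (1933) constructed Hadamard matrices of order $q+1$ for all primes $q\equiv3\pmod4$.

**Lemma 7** *For every $\delta>0$ there is $\eta>0$ with the following property. Let $x\in\mathbb R^N$ be a unit vector with $\|x\|_\infty\le\eta$, and let $k\le\eta N^{1/4}$. Then a space of dimension at most $(1+\delta)N$ contains $k$ orthonormal systems of $N$ vectors each, such that the inner products of any vector of one system with the vectors of any other system form a vector $\prec(1+\delta)x$.*

**Proof** It suffices to obtain the factors $1+O(\delta)$. Assume $x\ge0$, and note that $N\ge\eta^{-2}$.

*Step 1: rounding.* Discard the entries below $\sqrt{\delta/N}$, which costs at most $\delta$ in squared norm. Put $y_\ell=(1+\delta)^\ell$. Let class $\ell$ consist of the remaining entries with $y_\ell\le1/x_j<y_{\ell+1}$, and let $n_\ell$ be its size. We consider only nonempty classes. There are $O(\delta^{-1}\log N)$ of them, and they satisfy $1/(2\eta)\le y_\ell\le\sqrt{N/\delta}$.

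Choose $2^{j_\ell}\in(\sqrt{y_\ell}/2,\sqrt{y_\ell}]$. By (H), there is a Hadamard order $\sigma_\ell$ such that

$$s_\ell:=2^{j_\ell}\sigma_\ell\in[y_{\ell+1},y_{\ell+2}].$$

Every entry of class $\ell$ then lies in $[1/s_\ell,(1+\delta)^2/s_\ell]$. Hence $Z=\sum_\ell n_\ell/s_\ell^2$ lies in $[1-O(\delta),1]$. Put $\lambda=(1+\delta)/Z$, so that $1\le\lambda\le1+O(\delta)$.

Summing a geometric series gives $\sum_\ell2^{-j_\ell}=O(\sqrt\eta/\delta)\le\delta$. Therefore

$$\sum_\ell\big\lfloor\lambda n_\ell2^{j_\ell}/s_\ell^2\big\rfloor\,2^{-j_\ell}\ge1 .$$

When negative powers of two are added in decreasing order, the partial sums cannot jump over 1. We thus obtain nonnegative integers $c_\ell$ with

$$\sum_\ell c_\ell2^{-j_\ell}=1,\qquad c_\ell2^{-j_\ell}\le\lambda n_\ell/s_\ell^2.\tag{1}$$

*Step 2: a basis containing all scales.* A *pattern* of length $s$ is a vector $\psi\in\{\pm s^{-1/2}\}^s$. Its *translates* are its copies in $\ell_2(\{0,1,2,\dots\})$ on the intervals $[zs,(z+1)s)$, $z=0,1,\dots$.

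Given a Hadamard matrix $H$ of order $h$, we can split $\psi$ into the $h$ patterns $h^{-1/2}H_{i,:}\otimes\psi$ of length $hs$. This applies an orthogonal matrix to each group of $h$ consecutive translates.

By the equality in (1) and Kraft's theorem, there is a full binary tree having $c_\ell$ leaves labelled $\ell$, all at depth $j_\ell$. Start from the pattern $(1)$ and split along this tree with $h=2$. Then split each leaf labelled $\ell$ with $h=\sigma_\ell$.

We obtain $f_\ell=c_\ell\sigma_\ell$ patterns of class $\ell$, each of length $s_\ell$. By (1),

$$\sum_\ell f_\ell/s_\ell=1,\qquad f_\ell s_\ell\le\lambda n_\ell.\tag{2}$$

The translates of all these patterns form an orthonormal basis. Extend each pattern periodically and write $s_\psi$ for its length. Parseval's identity gives

$$\sum_\psi\psi(u)\psi(u')\,\mathbf 1\big[\lfloor u/s_\psi\rfloor=\lfloor u'/s_\psi\rfloor\big]=\mathbf 1[u=u'].\tag{3}$$

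*Step 3: two levels of slopes.* Choose a prime $q\in[N^{1/4},2N^{1/4}]$ and set $r=\lceil(\lambda+\delta)N/q\rceil$. Since $s_\ell\le2\sqrt{N/\delta}$, we have $r/s_\ell\ge\sqrt\delta N^{1/4}/4$. By (H), we can choose primes

$$t_\ell\in[r/s_\ell,(1+\delta)r/s_\ell].$$

For small $\eta$ we have $k\le q$ and $k\le t_\ell$. Moreover, (2) gives

$$\sum_\ell\lceil f_\ell/t_\ell\rceil\le\frac{\lambda N}r+O(\delta^{-1}\log N)\le\frac\lambda{\lambda+\delta}\,q+O(\delta^{-1}\log N)\le q .$$

We can therefore give each pattern $\psi$ of class $\ell$ a label $(\alpha_\psi,\beta_\psi)\in\mathbb F_q\times\mathbb F_{t_\ell}$ with two properties. Patterns of different classes have different $\alpha_\psi$. Different patterns of one class have different labels.

*Step 4: the vectors.* Use the coordinates $(\psi,y,z)$, where $y\in\mathbb F_q$ and $z\in\mathbb F_{t_\ell}$ for $\psi$ of class $\ell$. By (2), their number is

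$$q\sum_\ell f_\ell t_\ell\le(1+\delta)qr=(1+O(\delta))N .$$

For $0\le i<k$, $y\in\mathbb F_q$ and $0\le u<r$, define

$$\phi_{i,y,u}=\sum_\psi\psi(u)\,e_{(\psi,\ y+i\alpha_\psi,\ \lfloor u/s_\psi\rfloor+i\beta_\psi)}.$$

For a pattern of class $\ell$ we have $\lfloor u/s_\psi\rfloor<t_\ell$, so reduction modulo $t_\ell$ identifies no two of these values. By (3), the $qr\ge N$ vectors with a fixed $i$ are orthonormal.

Now let $i\ne i'$. A pattern $\psi$ of class $\ell$ contributes to $\langle\phi_{i,y,u},\phi_{i',y',u'}\rangle$ exactly when

$$y-y'=(i'-i)\alpha_\psi\ \text{ in }\mathbb F_q,\qquad\lfloor u/s_\ell\rfloor-\lfloor u'/s_\ell\rfloor=(i'-i)\beta_\psi\ \text{ in }\mathbb F_{t_\ell}.$$

The first equation determines $\alpha_\psi$, and hence the class. The second then determines $\beta_\psi$. So at most one pattern contributes, and its contribution is $\pm1/s_\ell$.

For fixed $(i,y,u)$ and $i'$, each pattern of class $\ell$ contributes for at most $s_\ell$ pairs $(y',u')$. By (2), class $\ell$ thus accounts for at most $\lambda n_\ell$ inner products, each of modulus $1/s_\ell$. These form a vector $\prec(\lambda/s_\ell)1_{n_\ell}$. Concatenating over the classes gives a vector $\prec\lambda x$.

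Finally, keep $N$ vectors of each system. ∎

## 5. The Asymptotically Exact Construction

Lemma 7 handles integer redundancies. For other redundancies, we tensor its systems with the atoms of a small auxiliary dictionary.

### 5.1. An Auxiliary Dictionary

We use two published results. Unit-norm tight frames of $k$ vectors in $\mathbb R^d$ exist for all $k\ge d$ (Benedetto and Fickus, 2003). For every graph $\Gamma$ with at least one edge, there are infinitely many $v$ such that the edges of the complete graph on $v$ vertices can be partitioned into copies of $\Gamma$ (Wilson, 1976).

**Lemma 8** *For all $\rho>1$ and $\delta>0$, there is a $d\times k$ dictionary with $k/d\ge\rho$ whose coherence $\mu$ satisfies $k\mu^2\le(1+\delta)(\rho-1)$.*

**Proof** Choose a rational $\rho_1>\rho$ with $\rho_1-1\le(1+\delta)(\rho-1)$. Then choose $\gamma>0$ with $(1-1/\rho_1)/(1+\gamma)^2\ge1-1/\rho$. Let $W$ be the Gram matrix, of order $k_0$, of a unit-norm tight frame with redundancy $\rho_1$. Thus $W^2=\rho_1W$.

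*Equalizing the nonzero entries.* For $S\subseteq\{1,\dots,k_0\}$, let $\chi_S(i,j)$ indicate that $S$ contains exactly one of $i,j$. The function $\chi_{\{i\}}+\chi_{\{j\}}-\chi_{\{i,j\}}$ is twice the indicator of the pair $\{i,j\}$, a standard identity for cuts (see Deza and Laurent, 1997). Hence there are real numbers $\lambda_S$ with

$$\sum_S\lambda_S\chi_S(i,j)=\ln W_{ij}^2\quad\text{whenever }i\ne j,\ W_{ij}\ne0 .$$

As $T\to\infty$, (H) provides Hadamard matrices $H_S$ of orders $h_S=(1+o(1))Te^{\lambda_S}$. Let $O_i$ be the tensor product over all $S$ whose factor is $H_S/\sqrt{h_S}$ if $i\in S$, and $I_{h_S}$ otherwise.

The block matrix $W'=(W_{ij}O_iO_j^T)$ has identity diagonal blocks and is orthogonally similar to $W\otimes I$. Every pair is separated by exactly $2^{k_0-1}$ sets. So every nonzero off-diagonal entry of $W'$ has square

$$W_{ij}^2\prod_Sh_S^{-\chi_S(i,j)}=(1+o(1))\,T^{-2^{k_0-1}}.$$

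Fix $T$ so that all these squares lie in an interval $[w^2/(1+\gamma),w^2]$.

*Filling in the zeros.* Let $k_1$ be the order of $W'$, and let $\Gamma$ be the graph of its nonzero off-diagonal entries. Since $W'^2=\rho_1W'$, the off-diagonal squares in each row sum to $\rho_1-1$. All degrees of $\Gamma$ therefore lie in $[\Delta,(1+\gamma)\Delta]$, where $\Delta=(\rho_1-1)/w^2$.

For a suitable large $v$, partition the complete graph into $M$ copies of $\Gamma$. Each vertex lies in at most $(v-1)/\Delta$ copies, and $Mk_1(1+\gamma)\Delta\ge v(v-1)$.

Take a Hadamard matrix of order $h\in[v/\Delta,(1+\gamma)(v-1)/\Delta]$, and put $k=vh$. At each vertex, assign distinct normalized columns of this matrix to the copies that contain the vertex.

For a copy $F$, define a $k\times k_1$ matrix $U_F$ as follows. If $F$ places a vertex of $\Gamma$ at $\xi$, the corresponding column is $e_\xi$ tensored with the column assigned to $F$ at $\xi$. The columns of all the $U_F$ together are orthonormal. Hence

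$$G=I+\sum_FU_F(W'-I)U_F^T$$

is orthogonally similar to a direct sum of $M$ copies of $W'$ and an identity. It is positive semidefinite, and its nullity is

$$Mk_1(1-1/\rho_1)\ge k(1-1/\rho_1)/(1+\gamma)^2\ge k(1-1/\rho).$$

Its diagonal $h\times h$ blocks are identities. Each other block receives a contribution from exactly one copy, so its entries have modulus at most $w/h$. Thus $G$ is the Gram matrix of a dictionary with $k/d\ge\rho$ and $k\mu^2\le vw^2/h\le\Delta w^2=\rho_1-1$. ∎

### 5.2. Prescribing the Rows

**Lemma 9** *For every $\epsilon>0$ there is $\eta>0$ with the following property. Let $m<n\le\eta m^{5/4}$, and let $a\in\mathbb R^n$ satisfy $\|a\|^2\ge\theta$ and $\|a\|_\infty\le\eta\min\{1,\theta\}$. Then some $m\times n$ dictionary is dominated by $(1+\epsilon)a$.*

**Proof** We obtain the factor $1+O(\delta)$. Assume that $a$ is nonnegative and nonincreasing. Put $\rho=n/m$, and note that $m\ge\eta^{-4}$.

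*Case 1: $\theta\ge\delta$.* There is a $d\times k$ dictionary $[w_1,\dots,w_k]$, of coherence $\mu$, with

$$k/d\ge(1+\delta^2)\rho,\qquad k\mu^2\le(1+O(\delta))\theta,\qquad k\le C_\delta\theta,\tag{4}$$

where $C_\delta$ depends only on $\delta$. Indeed, if $\theta\ge1/\delta$, take $d=1$ and $k=\lceil(1+\delta^2)\rho\rceil$ equal atoms. Otherwise, apply Lemma 8 to the least integer power of $1+\delta^2$ that is at least $(1+\delta^2)\rho$. This power is $1+(1+O(\delta))\theta$, and only finitely many powers occur.

Set $N=\lceil n/k\rceil\ge m/C_\delta$. Let $\bar a$ list the means of $a$ over blocks of length $k$, padded to length $N$. By Lemma 4,

$$k\|\bar a\|^2\ge\theta-k\eta^2\ge(1-\delta)\theta.\tag{5}$$

The unit vector $x=\bar a/\|\bar a\|$ thus has $\|x\|_\infty\le2\eta\sqrt{C_\delta}$. Also $k\le C_\delta\eta m^{1/4}\le C_\delta^{5/4}\eta N^{1/4}$. So Lemma 7 applies with accuracy $\delta^2/3$, and gives systems $\{\phi_{i,u}\}_{u=1}^N$ for $i=1,\dots,k$.

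Keep $n$ of the atoms $w_i\otimes\phi_{i,u}$. They lie in dimension at most

$$d(1+\delta^2/3)N\le m\,\frac{(1+\delta^2/3)(1+k/n)}{1+\delta^2}\le m,$$

because $k/n\le C_\delta/m\le\delta^2/3$.

Every row is $\prec(1+\delta)\mu\,x\otimes1_k$. By (4) and (5), $\mu/\|\bar a\|\le1+O(\delta)$. Since $\bar a\otimes1_k\prec a$, every row is $\prec(1+O(\delta))a$.

*Case 2: $\theta<\delta$.* Put $\nu=n-m$. From $\theta\le\|a\|^2\le n\eta^2\theta^2$ and $n\theta\le2\nu$, we get $\nu\ge\eta^{-2}/2$. Define

$$r=\lceil\delta/\theta\rceil,\qquad n_0=\lfloor n/r\rfloor,\qquad m_0=n_0-\nu,\qquad\theta_0=\nu/m_0 .$$

Then $\delta\le r\theta\le2\delta$, and

$$(1-4\delta)m/r\le m/r-2\nu\le m_0\le m/r .$$

Hence $r\theta\le\theta_0\le r\theta/(1-4\delta)$. In particular $\delta\le\theta_0\le1$, so $m_0\ge\nu$ and $n_0\le2m_0$.

Let $s=r\bar a\in\mathbb R^{n_0}$, now with blocks of length $r$. By Lemma 4,

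$$\|s\|^2\ge r(\theta-r\eta^2\theta^2)\ge(1-O(\delta))\theta_0,\qquad\|s\|_\infty\le\eta\theta_0 .$$

For small $\eta$, Case 1 therefore applies to $(m_0,n_0)$ and a multiple $(1+O(\delta))s$. It gives an $m_0\times n_0$ dictionary dominated by $(1+O(\delta))s$. Lemma 4 converts this into an $m\times n$ dictionary dominated by $(1+O(\delta))a$. ∎

**Proof of Theorem 3** Put $M=\lceil\delta^{-2}\rceil$ and $\tau=b(M)/M\le\eta$. Take $a\in\mathcal A(b)$ with $\|a\|^2\ge\theta$, and replace its $M$ largest entries by zeros. This costs at most $Mb(1)^2\le\delta\theta$ in squared norm. Afterwards $\|a\|_\infty\le\tau$.

Define

$$P=\{\lfloor(1-\delta)^jn\rfloor:j\ge1\}\cap(M,n),\qquad L=|P|+\sum_{p=1}^M(p+1).$$

For small $\eta$ we have $L\le\delta m$. Replacing $(m,n)$ by $(m-L,n-L)$ increases $\theta$ by a factor $1+O(\delta)$. Apply Lemma 9 to a multiple $1+O(\delta)$ of the $n-L$ largest entries of $a$. We get an $(m-L)\times(n-L)$ dictionary dominated by $(1+O(\delta))a$.

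Each $p\in P$ is at most $n-L$, and $\sum_{p\in P}p\le n/\delta$. Choose the sets $S_p$ as successive cyclic intervals of atoms. Each atom then lies in at most $R=2/\delta$ of them. Apply Lemma 5.

For each $p\le M$, add also $p+1$ atoms with Gram matrix $(1-\tau_p)I+\tau_pJ_{p+1}$, in $p+1$ new orthogonal dimensions. The result is an $m\times n$ dictionary.

*Upper bound.* The rows $\tau_p1_p$ lie in $\mathcal A(b)$. Consider any other row $y+z$, as in Lemma 5. First, $\|z\|_{max_p}\le R\tau b(p)\le\delta b(p)$. For $p\le M$,

$$\|y\|_{max_p}\le(1+O(\delta))p\tau\le(1+O(\delta))b(p).$$

For $p>M$, we have $R\tau\le2\delta b(M)\le2\delta b(p)$, so

$$\|y\|_{max_p}\le(1+O(\delta))b(p)+R\tau\le(1+O(\delta))b(p).$$

*Lower bound.* We have $B(p')\ge b(p')$ for all $p'\in P\cup\{1,\dots,M\}$. Given $p>M$, take the least $j\ge1$ with $(1-\delta)^jn\le p$, and let $p'=\lfloor(1-\delta)^jn\rfloor$. Then $p'$ belongs to this set and $(1-2\delta)p\le p'\le p$. Hence

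$$B(p)\ge B(p')\ge b(p')\ge(1-2\delta)b(p).$$

Choosing $\delta$ small in terms of $\epsilon$ completes the proof. ∎

## 6. Consequences for Babel Function Minimization

### 6.1. The Trade-off with Mutual Coherence

**Theorem 10** *Every $m\times n$ dictionary with $n>m$ and $B(1)\le\mu$ satisfies*

$$B(p)\ge\min\{p\mu_W,\ \theta/\mu\}\quad\text{for all }p.$$

*For every $\epsilon>0$ there is $\eta>0$ such that, if $m<n\le\eta m^{5/4}$ and $\mu_W\le\mu\le\eta\min\{1,\theta\}$, then for each $p$ some dictionary has $B(1)\le(1+\epsilon)\mu$ and $B(p)\le(1+\epsilon)\min\{p\mu_W,\theta/\mu\}$.*

**Proof** Let $a$ list, in nonincreasing order, the absolute entries of a row with $\|a\|^2\ge\theta$. Put $\beta=\|a\|_{max_p}$ and $t=a_p\le\beta/p$. Since $(\mu-a_j)(a_j-t)\ge0$ for $j\le p$,

$$\theta\le(\mu+t)\beta-p\mu t+(n-1-p)t^2 .$$

The right side is convex in $t$. Its values at $t=0$ and $t=\beta/p$ are $\mu\beta$ and $(n-1)\beta^2/p^2$. One of them is therefore at least $\theta$, which proves the lower bound.

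For the converse, consider the two concave targets $p\mapsto p\mu_W$ and $p\mapsto\min\{p\mu,\theta/\mu\}$. The first has $E=\theta$. The second has $E\ge\theta-\mu^2\ge(1-\eta^2)\theta$. Apply Theorem 3 to the one that is smaller at the given order, multiplied by $(1-\eta^2)^{-1/2}$. ∎

### 6.2. All Orders at Once

Let $B^*(p)$ be the minimum of $B(p)$ over all $m\times n$ dictionaries.

**Theorem 11** *If $n/m\to\infty$ and $n=o(m^{5/4})$, then*

$$\min_D\ \max_{1\le p<n}\ \frac{B(p)}{B^*(p)}=(1+o(1))\,m^{1/4}.$$

**Proof** Here $\mu_W=(1+o(1))m^{-1/2}$. Theorem 10 gives $B^*(1)\le(1+o(1))\mu_W$. Repeating an orthonormal basis gives $B^*(n-1)\le\theta+1$.

By Theorem 1, every dictionary satisfies $B(1)B(n-1)\ge\theta$. So the ratios at $p=1$ and $p=n-1$ have product at least $(1-o(1))/\mu_W$. This proves the lower bound.

Conversely, Theorem 10 with $\mu=1$ gives $B^*(p)\ge\min\{p\mu_W,\theta\}$. The target

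$$b(p)=\mu_W^{-1/2}\min\{p\mu_W,\theta\}$$

has $b(1)\to0$ and $E(b)\ge\theta-\mu_W$. After multiplication by $1+o(1)$, Theorem 3 realizes it within a factor $1+o(1)$. ∎

### 6.3. Other Symmetric Objectives

The $max_p$ norm can be replaced by any symmetric norm, such as a weighted sum of several orders.

**Theorem 12** *Let $\|\cdot\|_*$ be a norm on $\mathbb R^{n-1}$ that is invariant under permutations and sign changes, with $\|e_1\|_*=1$. Put $\omega=\sqrt\theta\,\min_{\|x\|=1}\|x\|_*$. Every $m\times n$ dictionary with $n>m$ has $\max_i\|g_i\|_*\ge\omega$. For every $\epsilon>0$ there is $\eta>0$, independent of the norm, such that some dictionary has $\max_i\|g_i\|_*\le(1+\epsilon)\omega$ whenever $m<n\le\eta m^{5/4}$ and $\omega\le\eta\min\{1,\theta\}$.*

**Proof** The lower bound follows from Theorem 1. For the upper bound, take a minimizing unit vector $x$ and put $a=\sqrt\theta\,x$. Then $\|a\|_\infty\le\|a\|_*=\omega$, so Lemma 9 gives a dictionary dominated by $(1+\epsilon)a$. By Ky Fan's dominance principle, $y\prec y'$ implies $\|y\|_*\le\|y'\|_*$ (Bhatia, 1997, Chapter IV). ∎
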